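# A short proof of the impossibility theorem for approximate solutions in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miglierina, Molho, Patrone and Tijs considered solution maps on the nonempty closed subsets of $\mathbb{R}^n$ that are bounded from above with respect to a closed, convex, pointed cone with nonempty interior. They proved that a map satisfying six axioms either always selects only weakly efficient points or always selects the entire feasible set.

We give a direct proof in a few lines, with no auxiliary lemma. It uses only order consistency, Chernoff's axiom, and translation and multiplication invariance on the translates of the negative cone. The other two axioms, nonemptiness and weak approximation consistency, can therefore be deleted from the theorem. Examples show that none of the remaining four can be deleted.

**Key words:** vector optimization, approximate solution, impossibility theorem, Chernoff's axiom.

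**MSC:** 90C29, 91B06

## 1 Introduction

An impossibility theorem is most informative when its proof shows which requirements are in conflict. For approximate optimization, the difficulty comes from the fact that a tolerance is measured in some unit, whereas a von Neumann–Morgenstern utility has no preferred unit or origin.

Norde, Patrone and Tijs [6] obtained an impossibility result of this kind for scalar problems. Miglierina, Molho, Patrone and Tijs [3, Theorem 3.3] extended it to vector problems. Under their axioms, a solution map that accepts one strictly dominated point in one problem must accept every point in every problem. Their work later appeared as [4]. The full text of [4] was not available to us, so our numbering and comparisons refer to [3]. We know of no other proof of the vector result.

The proof in [3] rests on two lemmas. The first establishes the theorem for quadrants, that is, translates of the negative ordering cone. There, multiplication invariance produces a ray of selected points, and weak approximation consistency spreads the selection from the ray to the whole quadrant. The second lemma describes the weakly efficient frontier through the boundary of the comprehensive hull. Order consistency and Chernoff's axiom [1] then connect general sets with quadrants.

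We take from [3] this way of passing between sets and quadrants. The difference is that we let the enclosing quadrant depend on the point to be selected. One positive homothety sends a selected, strictly dominated point to any prescribed point of another problem, and makes its quadrant large enough to contain that problem. It is then unnecessary to determine the solution set of any quadrant. Both lemmas disappear, and two of the six axioms are never used.

Combining an affine change of scale with independence of irrelevant alternatives is a classical device of bargaining theory, going back to Nash [5]. The closest instance known to us is due to Roth [7], who used it to replace Nash's Pareto axiom by an individual rationality axiom. No result of these papers is needed here.

Section 2 fixes the notation and recalls the axioms. Section 3 contains the theorem and its complete proof. Section 4, on which the proof does not depend, examines the role of each axiom.

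## 2 Solution maps: notation and axioms

We work in the setting of [3]. Fix $n\ge 1$ and a closed convex cone $P\subset\mathbb{R}^n$ with $P\cap(-P)=\{0\}$ and $\operatorname{int}P\neq\varnothing$. Write $x\le_P y$ when $y-x\in P$. A point $a$ is an *upper bound* of $S$ if $S\subset a-P$. The weakly efficient frontier of $S$ is

$$\operatorname{WMax}(S,P)=\{x\in S:(x+\operatorname{int}P)\cap S=\varnothing\},$$

and the other points of $S$ are called *strictly dominated*.

Three families of sets $\mathcal{Q}\subset\mathcal{C}\subset\mathcal{S}$ will appear:

- $\mathcal{S}$ consists of the nonempty closed subsets of $\mathbb{R}^n$ that have an upper bound;
- $\mathcal{C}$ consists of the *comprehensive* members of $\mathcal{S}$, those with $S-P=S$;
- $\mathcal{Q}$ consists of the *quadrants* $q-P$, with $q\in\mathbb{R}^n$.

A *solution map* $\sigma$ selects a subset $\sigma(S)\subset S$ from each set $S$ in its domain. The six axioms of [3] are listed below. An axiom holds *on* a family when it holds for all $S,S_1,S_2$ in that family.

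**NEM** (*nonemptiness*). $\sigma(S)\ne\varnothing$.

**WAC** (*weak approximation consistency*). If $x\in\sigma(S)$, $y\in S$ and $x\le_P y$, then $y\in\sigma(S)$.

**OC** (*order consistency*). $\sigma(S)\subset\sigma(S-P)$.

**CCA** (*Chernoff's choice axiom*). If $S_1\subset S_2$, then $\sigma(S_2)\cap S_1\subset\sigma(S_1)$.

**TI** (*translation invariance*). $\sigma(v+S)=v+\sigma(S)$ for all $v\in\mathbb{R}^n$.

**MI** (*multiplication invariance*). $\sigma(\lambda S)=\lambda\sigma(S)$ for all $\lambda>0$.

**Remark 2.1** Here, as in [3], the statement of OC presupposes that $S-P\in\mathcal{S}$ whenever $S\in\mathcal{S}$. Only closedness needs checking. Let $a$ be an upper bound of $S$, and let $s_k-p_k\to z$ with $s_k\in S$ and $p_k\in P$. Then $a-s_k\in P$, and $(a-s_k)+p_k$ converges. If $\|p_k\|\to\infty$ along a subsequence, a cluster point of $p_k/\|p_k\|$ along it would be a unit vector in $P\cap(-P)$. So $(p_k)$ has a cluster point $p\in P$, and $z+p\in S$.

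## 3 Can a strictly dominated point be selected?

In this section we prove Theorem 3.3 of [3]. The original statement has the same conclusion, and assumes in addition NEM and WAC on $\mathcal{S}$.

**Theorem 3.1** *Let $\sigma$ be a solution map satisfying* OC *and* CCA *on $\mathcal{S}$, and* TI *and* MI *on $\mathcal{Q}$. Then one of the following holds:*

1. *$\sigma(S)\subset\operatorname{WMax}(S,P)$ for all $S\in\mathcal{S}$;*
2. *$\sigma(S)=S$ for all $S\in\mathcal{S}$.*

**Proof.** Suppose that the first alternative fails. Then there are $S\in\mathcal{S}$, $x\in\sigma(S)$ and $e\in\operatorname{int}P$ with $x+e\in S$. Since $x\in x+e-P\subset S-P$, OC and CCA give $x\in\sigma(x+e-P)$. Translate by $-x$, multiply by $\lambda$, and translate by $t$. As $\lambda P=P$, TI and MI give

$$t\in\sigma(t+\lambda e-P)\qquad\text{for all } t\in\mathbb{R}^n,\ \lambda>0. \tag{1}$$

Now let $t\in T\in\mathcal{S}$, and let $a$ be an upper bound of $T$. Since $e\in\operatorname{int}P$, for large $\lambda$ we have $e+(t-a)/\lambda\in P$, that is, $a\le_P t+\lambda e$. Hence $T\subset t+\lambda e-P$, so (1) and CCA give $t\in\sigma(T)$. Thus $\sigma(T)=T$. ■

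The version for comprehensive sets [3, Corollary 3.4] also holds without NEM and WAC.

**Corollary 3.2** *Let $\sigma$ be a solution map on $\mathcal{C}$ satisfying* CCA *on $\mathcal{C}$, and* TI *and* MI *on $\mathcal{Q}$. Then the conclusion of Theorem 3.1 holds with $\mathcal{C}$ in place of $\mathcal{S}$.*

**Proof.** Take $S,T\in\mathcal{C}$ in the preceding proof. All the sets involved then belong to $\mathcal{C}$, and OC is automatic because $S-P=S$. ■

**Remark 3.3** The proof of Theorem 3.1 does not use finite dimension, closedness or pointedness. It applies unchanged to a convex cone with nonempty interior in any real topological vector space. The domain of $\sigma$ may be any family of sets bounded from above that contains the quadrants and is stable under $S\mapsto S-P$.

## 4 The role of the individual axioms

In this section we show that each hypothesis of Theorem 3.1 is needed, and we relate WAC to the other axioms. We abbreviate $W(S)=\operatorname{WMax}(S,P)$ and fix $e\in\operatorname{int}P$. Pointedness gives $e\neq0$ and $-e\notin P$.

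The examples are built from the map $W$, which satisfies all six axioms on $\mathcal{S}$, as noted in [3]. Indeed, CCA, TI and MI are immediate, while WAC and OC follow from $P+\operatorname{int}P\subset\operatorname{int}P$. NEM follows from the stronger fact

$$S\subset W(S)-P\qquad\text{for all } S\in\mathcal{S}. \tag{2}$$

To see (2), let $s\in S$. The set $\{\lambda\ge0:s+\lambda e\in S-P\}$ contains $0$ and is closed by Remark 2.1. It is bounded because $S$ has an upper bound and $-e\notin P$. Let $\mu$ be its maximum, and choose $y\in S$ with $s+\mu e\le_P y$. Then $s\le_P y$, and $y\in W(S)$ by the maximality of $\mu$.

**Proposition 4.1** *For each of* OC, CCA, TI *and* MI*, there is a solution map that satisfies the other five axioms on $\mathcal{S}$ and violates both alternatives of Theorem 3.1.*

**Proof.**

1. *Without* OC. Put $\sigma(S)=S$ if $S$ is bounded in norm, and $\sigma(S)=W(S)$ otherwise. NEM, WAC, TI and MI are inherited from $W$ and the identity map. CCA is trivial when $S_1$ is bounded. When $S_1$ is unbounded, so is $S_2$, and CCA is inherited from $W$. The strictly dominated point $-e$ is selected from $\{-e,0\}$ but not from $-P$.

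2. *Without* CCA. Put $\sigma(S)=W(S)$ if $S$ is bounded in norm, and $\sigma(S)=S$ otherwise. NEM, WAC, TI and MI hold as before, and OC holds because $S-P$ is unbounded. Now $-e$ is selected from $-P$ but not from $\{-e,0\}$.

3. *Without* TI. Put $\sigma(S)=W(S)\cup(S\cap P)$. Both $W$ and $S\mapsto S\cap P$ satisfy WAC, OC, CCA and MI, hence so does their union. NEM follows from (2). We have $\sigma(\{-e,0,e\})=\{0,e\}$, which violates both alternatives.

4. *Without* MI. Take Deng's map [2], discussed in [3, Section 2]:
$$\sigma(S)=\{x\in S:(x+e+\operatorname{int}P)\cap S=\varnothing\}.$$
It satisfies NEM because $W(S)\subset\sigma(S)$. It satisfies WAC, OC, CCA and TI for the same reasons as $W$. Again $\sigma(\{-e,0,e\})=\{0,e\}$. ■

If translation invariance is required for all problems, WAC is a consequence of the other axioms.

**Proposition 4.2** *A solution map satisfying* OC, CCA *and* TI *on $\mathcal{S}$ satisfies* WAC *on $\mathcal{S}$.*

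**Proof.** Let $x\in\sigma(S)$, $p\in P$ and $x+p\in S$. Since $x\in S-p\subset S-P$, OC and CCA give $x\in\sigma(S-p)$. By TI, $x+p\in\sigma(S)$. ■

Theorem 3.1, like the original theorem, requires invariance only on $\mathcal{Q}$. In that case WAC can fail, so Theorem 3.1 applies to more maps than the original, even among those satisfying NEM.

**Example 4.3** Let $P=\mathbb{R}^2_+$. Call $S\in\mathcal{S}$ *large* if each of the two coordinates takes a positive value somewhere on $S$. Put $\sigma(S)=W(S)\setminus\{(0,0)\}$ if $S$ is large, and $\sigma(S)=W(S)$ otherwise.

CCA holds because supersets of large sets are large. OC holds because $S-P$ is large exactly when $S$ is. NEM follows from (2), which shows in particular that a large set has a weakly efficient point with a positive coordinate. If a quadrant $q-P$ is large, then $q\in\operatorname{int}P$, so $(0,0)\notin W(q-P)$. Hence $\sigma=W$ on $\mathcal{Q}$, and TI and MI hold there.

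However, from the set $\{(-1,0),(0,0),(1,-1),(-1,1)\}$ the map selects $(-1,0)$ and rejects $(0,0)$. Thus WAC fails.
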